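# Limits of Order Determination and Variable Selection for Partially Linear Models with Many Autocorrelated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a partially linear model with autoregressive errors in which the number $p$ of covariates grows with the sample size $n$. It is not known which covariates act linearly, and the regression function is restricted only by an eighth moment bound. The errors are stable, of bounded order, and have four moments. For Gaussian AR(1) covariates with a common fixed autocorrelation $\rho\neq0$ and an arbitrary covariance matrix, both unknown, we obtain two sharp limits. First, the error order can be determined uniformly consistently, for every fixed lower bound on the size of the last autoregressive coefficient, if and only if $p=o(n)$. Second, if $p=n^{\alpha+o(1)}$ with $0<\alpha<1$, the critical size of that coefficient is
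$$\exp\Big[-\{1+o(1)\}\Big\{\log(1/|\rho|)\sum_{l\ge0}\log_+(n/p^l)\Big\}^{1/2}\Big],$$
which exceeds every negative power of $n$. One estimator attains both limits without fitting the regression function. The sufficiency of $p=o(n)$ extends to a class of reversible Markov covariates with known law. For variable selection the effect of serial correlation is reversed. With positively autocorrelated, reversible Gaussian Markov covariates of known law, nonlinear effects of fixed size and degree are located once $n/\log p\to\infty$, whereas serially independent covariates require a power of $p$.

**AMS 2000 classifications:** primary 62M10; secondary 62G20, 62C20.

**Key words and phrases:** Autoregressive error; Order determination; Minimax detection boundary; Structure identification; Hermite interpolation.

## 1 Introduction

Partially linear models (Engle *et al.*, 1986) let some covariates act linearly and leave the effect of the others unspecified. For data collected over time, such a model takes the form
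$$y_t=\mu(X_t)+\varepsilon_t,\qquad \mu(x)=\sum_{j\in\mathcal L}\beta_jx_j+g(x_{\mathcal N}),\qquad t=1,\dots,n,\tag{1.1}$$
where $X_t\in\mathbb R^p$, the sets $\mathcal L$ and $\mathcal N$ index the linear and nonlinear variables, and
$$\varepsilon_t=\gamma_1\varepsilon_{t-1}+\dots+\gamma_q\varepsilon_{t-q}+\eta_t.\tag{1.2}$$

Li, Li and You (2014) considered fixed $p$, one nonlinear covariate known in advance, and twice differentiable $g$. Extending Wang, Li and Tsai (2007), they showed that penalized profile least squares selects the variables and the order $q$, with root-$n$ accuracy for the coefficients. They closed by asking how linear covariates can be told from nonlinear ones, and what happens when the dimensions grow.

Taken together, these questions remove the basis of the usual methods. Those methods recover the errors by smoothing or differencing; see also Truong and Stone (1994), Hall and Van Keilegom (2003) and Xiao *et al.* (2003). If $\mathcal N$ is unknown and possibly large, $\mu$ cannot be recovered. What remains of it in the residuals is serially correlated, because the covariates are. It is then unclear whether autoregressive errors can be distinguished from an unfitted regression function at all.

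We settle this question for the benchmark design
$$X_t=\rho X_{t-1}+(1-\rho^2)^{1/2}w_t,\qquad w_t\ \text{i.i.d. } N(0,\Sigma),\tag{1.3}$$
with $\rho\ne0$ fixed and $(\rho,\Sigma)$ unknown. We assume an eighth moment bound on $\mu$, and stable errors of bounded order with four moments. No smoothness, additivity or sparsity is assumed.

Theorem 1 shows that $p=o(n)$ is necessary and sufficient for order determination. Such a sample can be far too small to fit even a general quadratic. Theorem 2, our main result, finds the smallest detectable last coefficient when $p=n^{\alpha+o(1)}$ with $0<\alpha<1$, including the constant in the exponent. This boundary is not polynomial in $n$. Thus the root-$n$ behaviour of the fixed-dimensional theory is lost even when $p=n^{0.01}$. Theorem 3 carries the sufficiency of $p=o(n)$ to other reversible Markov designs with known law.

In addition, Theorem 4 treats the identification of $\mathcal L$ and $\mathcal N$ for positively autocorrelated, reversible Gaussian Markov designs with known law. Earlier work separates linear from nonlinear effects within a prescribed ANOVA structure (Zhang, Cheng and Liu, 2011), or selects variables for a sparse smooth function (Comminges and Dalalyan, 2012). We allow arbitrary interactions. The principle that correlated examples reveal influential variables comes from Bshouty *et al.* (2005), who treated random walks on the Boolean cube; see also Cornacchia, Mikulincer and Mossel (2026). Theorem 4 is a Gaussian counterpart with dependent errors and a minimax lower bound.

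Several tools are borrowed. The Gaussian identities are standard Wick calculus (Janson, 1997). That high-degree polynomials in many variables behave like noise is familiar from Ghorbani *et al.* (2021). Complex analysis was used for sharp statistical rates by Polyanskiy, Suresh and Wu (2017). We know of no earlier version of the thresholds in Theorems 1 and 2.

Section 2 constructs the order estimator, and Section 3 gives its consistency and optimality. Section 4 deals with variable selection. Section 5 concludes. The proofs are in the Appendix.

## 2 Lagged Product Statistics and the Order Estimator

Let $\|\cdot\|_s$ denote the $L^s$ norm under the stationary law, and let $c(h)=E(\varepsilon_t\varepsilon_{t+h})$. For Gaussian covariates, write $\mu=\sum_{k\ge0}\mu_k$ for the Hermite decomposition. Thus $\mu_0+\dots+\mu_k$ is the best polynomial approximation to $\mu$ of degree $k$ in $L^2$. Under (1.3),
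$$E(y_ty_{t+h})=G(\rho^h)+c(h),\qquad G(u)=\sum_{k\ge0}\|\mu_k\|_2^2\,u^k.\tag{2.1}$$

The two terms in (2.1) are confounded. However, the realized correlation between the vectors $X_t$ and $X_{t+h}$ fluctuates about $\rho^h$, by an amount of order $p^{-1/2}$. The product $\mu(X_t)\mu(X_{t+h})$ responds to this fluctuation, and the errors do not. This gives access to the derivatives of $G$.

Cut the sample into five consecutive blocks of length $n_1=\lfloor n/5\rfloor$. From the first block compute $\widehat\Sigma=n_1^{-1}\sum X_tX_t^T$ and the lag-one sample autocorrelation $\widehat\rho$ of the first covariate. Truncate $\widehat\rho$ to $[-\bar\rho,\bar\rho]$. Here and below, $\bar\rho$, $\bar q$ and $L$ are the constants in the assumptions of Section 3.

For $t$ in the fifth block put $Z_t=X_t+\mathrm iX_{t-2n_1}$, where $\mathrm i^2=-1$. With no complex conjugation, define
$$Q_{t,h}(u)=(1-u^2)^{-2}(Z_t-uZ_{t+h})^T\widehat\Sigma^{-1}(Z_{t+h}-uZ_t),\tag{2.2}$$
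$$T_{l,h}=\frac1{n_1-h}\sum_t y_ty_{t+h}\operatorname{Re}\{Q_{t,h}(\widehat\rho^{\,h})^l\}.\tag{2.3}$$
The sum runs over those $t$ for which $t$ and $t+h$ lie in the fifth block.

Fix an integer $N\ge2$, and set $H=\lceil\log(n/p)\rceil$ and $\delta_l=H^2(p^l/n)^{1/2}$. Call a pair $(\widetilde G,\widetilde c)$ *admissible of order $k$* if:

- $\widetilde G$ is a power series whose coefficients are nonnegative with sum at most $L^2$;
- $\widetilde c$ is the autocovariance of an AR($k$) process satisfying Assumption 2.

Our estimator $\widehat q$ is the least order of an admissible pair with
$$\big|T_{l,h}-\widetilde G^{(l)}(\widehat\rho^{\,h})-1\{l=0\}\widetilde c(h)\big|\le\delta_l,\qquad 0\le l<N,\quad 1\le h\le H.\tag{2.4}$$
If there is no such pair, put $\widehat q=\bar q$. For given autoregressive coefficients, (2.4) is linear in the coefficients of $\widetilde G$ and in the innovation variance.

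## 3 Consistency and Optimality of the Order Estimator

Fix an integer $\bar q\ge2$ and constants $0<\bar\rho<1$ and $L\ge4/(1-\bar\rho)$. The dimension, $\mu$, $\Sigma$ and the error law may all change with $n$.

**Assumption 1.** The function $\mu$ is measurable and $\|\mu\|_8\le L$.

**Assumption 2.** The errors are independent of the covariate process and form the stationary solution of (1.2), with $0\le q\le\bar q$ and $\gamma_q\neq0$ if $q\ge1$. The roots of $s^q-\gamma_1s^{q-1}-\dots-\gamma_q$ have modulus at most $\bar\rho$. The $\eta_t$ are i.i.d. with mean zero, $\|\eta_t\|_2\ge1/L$ and $\|\eta_t\|_4\le L$.

**Assumption 3.** The covariates form the stationary solution of (1.3). The matrix $\Sigma$ is positive definite, and $\rho$ is fixed with $0<|\rho|\le\bar\rho$.

For an order estimator $\check q$, let $\operatorname{err}(\check q,\kappa)$ be the supremum of $\Pr(\check q\ne q)$ over all models satisfying Assumptions 1 and 2 in which $q=0$ or $|\gamma_q|\ge\kappa$. The first theorem locates the critical dimension.

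**Theorem 1** *Suppose that Assumptions 1 to 3 hold.*

*(a) If $p/n\to0$, then $\operatorname{err}(\widehat q,\kappa)\to0$ for every fixed $\kappa>0$.*

*(b) If $p/n\not\to0$ and $0<\kappa\le\rho^4$, then no estimator has $\operatorname{err}(\check q,\kappa)\to0$. This remains true when $\rho$ and $\Sigma$ are known, the errors are Gaussian and $\mu$ is a quadratic form.*

The next theorem locates the critical signal. With $\log_+=\max(\log,0)$, put
$$R_n=\Big\{\log(1/|\rho|)\sum_{l\ge0}\log_+(n/p^l)\Big\}^{1/2}.$$

**Theorem 2** *Suppose that Assumptions 1 to 3 hold and $\log p/\log n\to\alpha\in(0,1)$. Fix $0<\epsilon<1$.*

*(a) If $N\ge1/\alpha$, then $\operatorname{err}(\widehat q,e^{-(1-\epsilon)R_n})\to0$.*

*(b) Let $0<|\lambda_n|\le e^{-(1+\epsilon)R_n}$. Consider testing i.i.d. $N(0,1)$ errors against Gaussian AR(1) errors with variance one and coefficient $\lambda_n$. For every test, the two error probabilities, each maximized over $\mu$, have sum at least $1-o(1)$. In particular, every estimator satisfies*
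$$\liminf_{n\to\infty}\operatorname{err}(\check q,e^{-(1+\epsilon)R_n})\ge1/2.$$
*This remains true when $\rho$ and $\Sigma$ are known and $\mu$ is a polynomial of degree $O(\sqrt{\log n})$.*

**Remark 1** The $l$th term of $R_n^2$ comes from $G^{(l)}$, which (2.3) estimates with error about $(p^l/n)^{1/2}$. The boundary therefore changes form at $\alpha=1/2,1/3,\dots$. By contrast, for serially independent covariates $\operatorname{Cov}(y_t,y_{t+1})=c(1)$. In that case the test in (b) is possible for any $p$ once $n^{1/2}|\lambda_n|\to\infty$.

Theorem 1(a) has an analogue without normality or a common autocorrelation. We use the convention $0\log0=0$.

**Assumption 4.** The covariates form a stationary reversible Markov chain with known law. Its transition operator $P$ has norm at most $\bar\rho$ on centered $L^2$ functions. There are a number $I_n\ge1$ and functions $S_h$, $h\ge1$, with $\|S_h(X_0,X_h)\|_4^2\le I_n$ and
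$$E\{f_1(X_0)f_2(X_h)S_h(X_0,X_h)\}=\langle f_1,(P^h\log|P|)f_2\rangle,\qquad f_1,f_2\in L^4.\tag{3.1}$$

**Remark 2** For serially independent covariates, take $S_h=0$ and $I_n=1$.

Next suppose that the coordinates are independent reversible chains with operators $P_j$. Then $P^h\log|P|=\sum_j(P_j^h\log|P_j|)\otimes\bigotimes_{i\ne j}P_i^h$. So $S_h$ is the sum of the corresponding functions of the single coordinates, which are independent and centered. If their fourth moments are uniformly bounded, then $I_n=O(p)$. Two examples follow.

- For a finite chain whose transition probabilities are all bounded below, the function is the entrywise ratio of $P_j^h\log|P_j|$ to $P_j^h$, which is bounded.
- For a Gaussian AR(1) coordinate with coefficient $a$, it is $a^h\log|a|\,\partial_u\log\varphi_u$ at $u=a^h$. Here $\varphi_u$ is the standard bivariate normal density with correlation $u$.

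After a linear change of coordinates, the second example covers every reversible Gaussian VAR(1) process with spectral radius at most $\bar\rho$.

Let $\widehat C_h$ and $\widehat U_h$ be the averages of $y_ty_{t+h}$ and $y_ty_{t+h}S_h(X_t,X_{t+h})$ over $t\le n-h$. Let $\mathcal M$ be the set of positive measures on $[-\bar\rho,\bar\rho]\cup\{1\}$ with mass at most $L^2$, and put $\epsilon_n=(I_n/n)^{1/5}$. Define $\widehat q_M$ as the least order of an autocovariance $\widetilde c$, allowed by Assumption 2, for which some $\widetilde F\in\mathcal M$ satisfies
$$\Big|\widehat C_h-\int s^h\,d\widetilde F-\widetilde c(h)\Big|\le\epsilon_n,\qquad\Big|\widehat U_h-\int s^h\log|s|\,d\widetilde F\Big|\le\epsilon_n,\qquad1\le h\le1/\epsilon_n.\tag{3.2}$$
If there is none, put $\widehat q_M=\bar q$.

**Theorem 3** *Suppose that Assumptions 1, 2 and 4 hold with $I_n=o(n)$. Then $\operatorname{err}(\widehat q_M,\kappa)\to0$ for every fixed $\kappa>0$.*

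## 4 Selection of the Linear and Nonlinear Variables

We take $\mathcal N$ to be the set of $j$ for which $\mu$ is not almost everywhere of the form $\beta_jx_j$ plus a function of the other coordinates. We take $\mathcal L=\{j\notin\mathcal N:\beta_j\ne0\}$.

**Assumption 5.** The covariates form a centered stationary Gaussian Markov chain with known law and positive definite covariance $\Sigma$. They are scaled so that $(\Sigma^{-1})_{jj}=1$. The matrix $\Gamma=E(X_tX_{t+1}^T)$ is symmetric, with $\rho_0\Sigma\preceq\Gamma\preceq\bar\rho\Sigma$ for some $\rho_0>0$, which may depend on $n$.

The nonlinear effect of variable $j$ up to degree $m+1$ is measured by
$$\nu_{j,m}^2=\sum_{k=2}^{m+1}\|\partial_j\mu_k\|_2^2.$$
This is the variance of the $j$th slope of the best polynomial approximation of degree $m+1$. We have $j\in\mathcal N$ if and only if $\nu_{j,m}>0$ for some $m$.

Let $Y_t=(X_t^T,X_{t+1}^T)^T$, let $\Omega$ be its inverse covariance matrix, and put
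$$\psi_{tj}=(\Omega Y_t)_j(\Omega Y_t)_{p+j}-\Omega_{j,p+j}.$$
Fix an integer $g_0$ with $\bar\rho^{\,g_0}\le1/64$. Form $J=8\lceil\log p\rceil$ blocks of $\lfloor n/J\rfloor-g_0$ consecutive observations, separated by gaps of length $g_0$.

Let $\widehat\beta_j$ be the median of the block averages of $y_t(\Sigma^{-1}X_t)_j$. Let $\widehat\theta_j$ be the median of the within-block averages of $y_ty_{t+1}\psi_{tj}$, minus $\widehat\beta_j^2$. For a threshold $\tau_n$, set
$$\widehat{\mathcal N}=\{j:\widehat\theta_j>\tau_n\},\qquad\widehat{\mathcal L}=\{j\notin\widehat{\mathcal N}:|\widehat\beta_j|>\tau_n\}.$$
No search over subsets of variables is involved.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold and $p\to\infty$.*

*(a) Let Assumption 5 hold, $\log p=o(n)$ and $\tau_n(n/\log p)^{1/2}\to\infty$. Uniformly over the models, with probability tending to one,*
$$\{j:\rho_0^m\nu_{j,m}^2\ge2\tau_n\text{ for some }m\}\subset\widehat{\mathcal N}\subset\mathcal N.$$
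*If the set on the left equals $\mathcal N$ and $|\beta_j|\ge2\tau_n$ on $\mathcal L$, then $\Pr(\widehat{\mathcal N}=\mathcal N,\ \widehat{\mathcal L}=\mathcal L)\to1$.*

*(b) Let (1.3) hold with $\Sigma=I$ and $0\le\rho\le\bar\rho$, and let the errors be i.i.d. $N(0,1)$. Fix $m\ge1$ and let $0<\nu\le1/2$; both $\rho$ and $\nu$ may depend on $n$. If $\nu^4(n\rho^{2m}+n^2p^{-m})=o(\log p)$, then every selector $\check{\mathcal N}$ satisfies*
$$\inf_\mu\Pr\big(\{j:\nu_{j,m}\ge\nu\}\subset\check{\mathcal N}\subset\mathcal N\big)\to0.$$

In the setting of (b), the critical sample size is thus $\nu^{-4}\rho^{-2m}\log p$ within the range $n\le(p\rho^2)^m$. For fixed $m$, $\nu$ and $\rho>0$ it is of order $\log p$. For $\rho=0$, selection is impossible when $n=o\{(p^m\log p)^{1/2}\}$.

## 5 Concluding Remarks

When the structure of the model is unknown, serial correlation in the covariates affects the two selection problems in opposite ways. With serially independent covariates, the order can be determined in any dimension, while selecting nonlinear variables can cost a power of $p$. Under (1.3) with known law and fixed $\rho>0$, effects of fixed size and degree are selected once $n/\log p\to\infty$, while the order requires $n/p\to\infty$.

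Several restrictions remain. The order is bounded throughout. The exact boundary is proved only for (1.3), and Theorems 3 and 4(a) use the covariate law. It would be interesting to find the boundary for unequal autocorrelations, and to treat irreversible designs such as those built from lagged variables.

## Appendix: Proofs of the Main Results

Constants $C$ may depend on the fixed quantities in a statement, but not on $n$, $p$, $\mu$, $\Sigma$ or the error law. We use two Gaussian facts (Janson, 1997).

**(G1)** Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\operatorname{diag}(a_i)$. The normalized Hermite products satisfy $Eh_{\mathbf k}(X)h_{\mathbf k'}(X')=1\{\mathbf k=\mathbf k'\}\prod_ia_i^{k_i}$ and $\partial_jh_{\mathbf k}=k_j^{1/2}h_{\mathbf k-e_j}$.

**(G2)** A polynomial $f$ of degree at most $k$ in a Gaussian vector satisfies $\|f\|_s\le C_{k,s}\|f\|_2$, whatever the dimension.

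Under Assumption 2, the $j$th moving average coefficient of $\varepsilon_t$ is at most $(j+1)^{\bar q}\bar\rho^{\,j}$ in modulus. Hence $\|\varepsilon_t\|_4\le C$, and $c(h)\to0$ uniformly as $h\to\infty$. Also, averages of $\varepsilon_t$ or $\varepsilon_t\varepsilon_{t+h}$ over $n'$ consecutive times have variance at most $C/n'$ (Brockwell and Davis, 1991, Chapter 7).

### A.1 Accuracy of the statistics

**Lemma 1** *Let Assumptions 1 and 2 hold. Let $X_t$ be a function of a stationary Markov chain $\xi_t$, independent of the errors, whose transition operator has norm at most $\bar\rho$ on centered functions. Let $S_t=S(\xi_t,\xi_{t+h})$ with $h\ge1$, and let $A$ be the average of $y_ty_{t+h}S_t$ over $n'$ consecutive times. Then*
$$\operatorname{Var}(A\mid\varepsilon)\le Ch\|S_t\|_4^2\,n'^{-2}\sum_t(1+\varepsilon_t^4+\varepsilon_{t+h}^4).$$
*If $S_t$ is orthogonal to $1$, $\mu(X_t)$ and $\mu(X_{t+h})$, then $E(A\mid\varepsilon)=E\{\mu(X_t)\mu(X_{t+h})S_t\}$. In that case, and also when $S_t=1$, we have $\operatorname{Var}A\le Ch\|S_t\|_4^2/n'$.*

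*Proof.* Given the errors, Hölder's inequality bounds the $L^2$ norm of the $t$th summand by $(L+|\varepsilon_t|)(L+|\varepsilon_{t+h}|)\|S_t\|_4$. By the Markov property, summands at distance $d>h$ have correlation at most $\bar\rho^{\,d-h}$ in modulus. This gives the first bound. The other claims follow by expanding $y_ty_{t+h}$ and using the facts above about the errors. ∎

**Lemma 2** *Let Assumptions 1 to 3 hold and $p=o(n)$. Uniformly over the models, the following hold with probability tending to one. The true pair $(G,c)$ satisfies (2.4). For every admissible pair satisfying (2.4), the differences $D=\widetilde G-G$ and $e=c-\widetilde c$ obey*
$$|D^{(l)}(\rho^h)-1\{l=0\}e(h)|\le3\delta_l,\qquad0\le l<N,\quad1\le h\le H.\tag{A.1}$$

*Proof.* The form (2.2) is invariant under linear changes of coordinates, so take $\Sigma=I$. Consider the covariates in blocks one, three and five. By the Markov property, the Kullback–Leibler divergence of their joint law from the product of their laws is $-p\log(1-\rho^{2(n_1+1)})$, which tends to zero. We may therefore treat these blocks as independent.

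For a unit vector $v$, the series $v^TX_t$ is a scalar Gaussian AR(1), whose covariance matrix has bounded norm. The weighted chi-square tail bound and a $1/4$-net of the sphere give $\|\widehat\Sigma-I\|_{op}=O_p\{(p/n)^{1/2}\}$. Also $\widehat\rho-\rho=O_p(n^{-1/2})$. Write $B=\widehat\Sigma^{-1}$ and condition on a first block for which
$$\|B-I\|_{op}\le a(p/n)^{1/2},\qquad\sup_h|\widehat\rho^{\,h}-\rho^h|\le an^{-1/2}.$$
For large fixed $a$, this event has probability arbitrarily close to one. Constants may now depend on $a$.

Let $Y,\widetilde Y$ be independent $N(0,\Omega^{-1})$ vectors. For polynomials $f$ and $R$,
$$E[f(Y)R\{\Omega(Y+\mathrm i\widetilde Y)\}]=E\{R(\partial)f(Y)\}.\tag{A.2}$$
To see this, compare Taylor coefficients in $b$ in the identity
$$E\{f(Y)e^{b^T\Omega(Y+\mathrm i\widetilde Y)}\}=E\{f(Y)e^{b^T\Omega Y-b^T\Omega b/2}\}=Ef(Y+b).$$

Take $Y=(X,X')=(X_t,X_{t+h})$ and $u=\rho^h$, so that $\Omega Y=(1-u^2)^{-1}(X-uX',X'-uX)$. With $Q=Q_{t,h}(u)$ and $R(z,z')=(z^TBz')^l$, (A.2) gives, for polynomials $f_1,f_2$,
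$$E\{f_1(X)f_2(X')Q^l\}=E\langle\nabla^lf_1(X),B^{\otimes l}\nabla^lf_2(X')\rangle.$$
The left side is $L^2$-continuous in either function when the other is in $L^4$. We may thus pass to Hermite series, one argument at a time. For $l\ge1$ it follows that $\operatorname{Re}Q^l$ is orthogonal to $1$, $\mu(X)$ and $\mu(X')$, and that
$$E\{\mu(X)\mu(X')\operatorname{Re}Q^l\}=\sum_{k\ge l}u^{k-l}E\langle\nabla^l\mu_k,B^{\otimes l}\nabla^l\mu_k\rangle=G^{(l)}(u)+O\{(p/n)^{1/2}\}.$$
The last step uses $E|\nabla^l\mu_k|^2=\|\mu_k\|_2^2\,k!/(k-l)!$, which follows from (G1).

Since $E\{(Y+\mathrm i\widetilde Y)(Y+\mathrm i\widetilde Y)^T\}=0$, both $Q$ and $Q_{t,h}(\widehat\rho^{\,h})-Q$ are centered Gaussian quadratic forms in dimension $4p$. Their matrices have operator norms $O(1)$ and $O(n^{-1/2})$, respectively. By (G2) and Hölder's inequality,
$$\|Q^l\|_4\le Cp^{l/2},\qquad\|Q_{t,h}(\widehat\rho^{\,h})^l-Q^l\|_2\le C(p^l/n)^{1/2}.$$
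Apply Lemma 1 to the chain $Z_t$, and use (2.1) for $l=0$. This gives
$$E|T_{l,h}-G^{(l)}(\rho^h)-1\{l=0\}c(h)|\le C(hp^l/n)^{1/2}.$$
By Markov's inequality, all these deviations are at most $\delta_l/2$ except with probability $CH^{-1/2}\to0$.

Finally, $|\widetilde G^{(l)}(\widehat\rho^{\,h})-\widetilde G^{(l)}(\rho^h)|\le Cn^{-1/2}\le\delta_l/2$ for every admissible $\widetilde G$ and large $n$. Both claims follow. ∎

### A.2 Separation of different orders

**Lemma 3** *Let $c$ and $\widetilde c$ be autocovariances allowed by Assumption 2, of orders $q>\widetilde q$, with $|\gamma_q|\ge\kappa$. Put $e=c-\widetilde c$. For every $h\ge1$,*
$$\max_{h\le i\le h+2\bar q}|e(i)|\ge4^{-\bar q}L^{-2}(\kappa/2^{\bar q})^{h+\bar q}.$$

*Proof.* The root condition gives $1+\sum|\gamma_j|\le2^{\bar q}$, and likewise for the coefficients $\widetilde\gamma_j$ belonging to $\widetilde c$. Put $\zeta_t=\varepsilon_t-\sum_j\widetilde\gamma_j\varepsilon_{t-j}$ and
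$$f(i)=E(\zeta_t\varepsilon_{t-i})=c(i)-\sum_j\widetilde\gamma_jc(i-j),\qquad f_i^*=\max_{i\le k<i+q}|f(k)|.$$
We have $f(0)-\sum_j\widetilde\gamma_jf(j)=E\zeta_t^2\ge E\eta_t^2$. As $\widetilde q<q$, this gives $f_0^*\ge2^{-\bar q}L^{-2}$.

The Yule–Walker recursion for $c$ holds at all positive lags. Using $\widetilde q<q$ again, we get $f(i+q)=\sum_k\gamma_kf(i+q-k)$ for all $i\ge0$. Solving for $f(i)$ yields $f_i^*\le(2^{\bar q}/\kappa)f_{i+1}^*$.

By the recursion for $\widetilde c$, we have $f(i)=e(i)-\sum_j\widetilde\gamma_je(i-j)$ for $i\ge1$. Hence $f^*_{h+\bar q}\le2^{\bar q}\max_{h\le i\le h+2\bar q}|e(i)|$. The three bounds together prove the lemma. ∎

**Lemma 4** *For each $\kappa>0$ there is $\epsilon>0$ such that no $e$ as in Lemma 3 and no $F,\widetilde F\in\mathcal M$ satisfy*
$$\Big|\int s^h\,d(\widetilde F-F)-e(h)\Big|\le\epsilon,\qquad\Big|\int s^h\log|s|\,d(\widetilde F-F)\Big|\le\epsilon,\qquad1\le h\le1/\epsilon.$$

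*Proof.* Otherwise take such triples with $\epsilon\to0$. Along a subsequence, $\widetilde F-F$ converges weakly to a finite signed measure $\Delta$. All moments of $s\log|s|\,\Delta(ds)$ vanish, so this measure is zero. Thus $\Delta$ is carried by $\{0,1\}$, and $e(h)\to\Delta(\{1\})$ for every $h\ge1$. The uniform decay of the autocovariances forces $\Delta(\{1\})=0$. This contradicts Lemma 3 with $h=1$. ∎

### A.3 Random regression functions

In the lower bounds of Theorems 1 and 2 we whiten the covariates, so that $\Sigma=I$. Write $v_{ts}=X_t^TX_s/p$ and $\Delta_{ts}=v_{ts}-\rho^{|t-s|}$. Random regression functions are always drawn independently of the covariates and errors.

**Lemma 5** *Let (1.3) hold with $\Sigma=I$ and $p\to\infty$.*

*(i) $E\exp(p^{1/2}|\Delta_{ts}|/C)\le C$.*

*(ii) Let $A(u)=\sum_{k\le d}a_ku^k$ with $a_k\ge0$ and $d=o(p^{1/2})$. There is a centered Gaussian random polynomial $\mu$ of degree at most $d$ with covariance $A(x^Tx'/p)$. It satisfies $E\|\mu\|_8^8\le\{105+o(1)\}A(1)^4$.*

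*(iii) Suppose that two laws have the same covariate distribution. Suppose that, given the covariates, the response vector is $N(0,V_0)$ or $N(0,V_1)$, with $V_0,V_1\succeq bI$ and $b>0$. Then their Kullback–Leibler divergence is at most $E\|V_0-V_1\|_F^2/(2b^2)$.*

*Proof.* For (i), $\Delta_{ts}$ is an average of $p$ independent, centered, uniformly subexponential variables.

For (ii), take $\mu(x)=\sum_k(a_kp^{-k})^{1/2}\langle\Xi_k,x^{\otimes k}\rangle$, where the tensors $\Xi_k$ have independent standard normal entries. Then
$$E\|\mu\|_8^8=105\,EA(v_{tt})^4\le105A(1)^4Ee^{4d|\Delta_{tt}|}.$$
The last expectation tends to one by (i) and Jensen's inequality.

For (iii), the two conditional divergences have sum $\frac12\operatorname{tr}\{(V_0-V_1)V_1^{-1}(V_0-V_1)V_0^{-1}\}$. ∎

We shall also use that a unit-variance AR(1) covariance matrix, with coefficient at most $\bar\rho$ in modulus, dominates $\{(1-\bar\rho)/2\}I$.

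### A.4 Proofs of Theorems 1 and 3

*Proof of Theorem 1(a).* On the event of Lemma 2 we have $\widehat q\le q$. Associate with $G$ the measure $F\in\mathcal M$ that puts its $k$th coefficient at the point $\rho^k$. Do the same for $\widetilde G$. Then
$$\int s^h\,dF=G(\rho^h),\qquad\int s^h\log|s|\,dF=\rho^h\log|\rho|\,G'(\rho^h).$$
Since $H\to\infty$ and $\delta_0\le\delta_1\to0$, (A.1) and Lemma 4 exclude $\widehat q<q$ for large $n$. ∎

*Proof of Theorem 1(b).* Pass to a subsequence on which $n/p$ is bounded, and put $\lambda=\rho^2$. Define two laws.

- Under $\Pr_0$, the errors are Gaussian AR(1) with variance one and coefficient $-\lambda$. The function $\mu$ is drawn as in Lemma 5 with $A(u)=u^2$.
- Under $\Pr_1$, $\mu=0$ and the errors are Gaussian with autocovariance $\lambda^{|h|}+(-\lambda)^{|h|}$. This is an AR(2) process with $\gamma_1=0$ and $\gamma_2=\rho^4$.

Both error laws satisfy Assumption 2. Since $L\ge4$, the random $\mu$ satisfies Assumption 1 with probability at least $0.99$ for large $n$.

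The conditional covariance matrices differ by the entries $v_{ts}^2-\rho^{2|t-s|}=2\rho^{|t-s|}\Delta_{ts}+\Delta_{ts}^2$. Lemma 5 gives
$$\mathrm{KL}({\Pr}_0,{\Pr}_1)\le C(n/p+n^2/p^2)=O(1).$$
If $\operatorname{err}(\check q,\kappa)\to0$, then $\Pr_1(\check q=1)\to0$ while $\Pr_0(\check q=1)\ge1/2$ eventually. The divergence would then tend to infinity, a contradiction. ∎

*Proof of Theorem 3.* Let $F\in\mathcal M$ be the spectral measure of $\mu$ for the self-adjoint operator $P$. The operator $P^h\log|P|$ annihilates constants, so $S_h$ has the orthogonality required in Lemma 1. Hence $\widehat C_h$ and $\widehat U_h$ have means $\int s^h\,dF+c(h)$ and $\int s^h\log|s|\,dF$. Their variances are at most $Ch\epsilon_n^5$.

By Chebyshev's inequality, $(F,c)$ satisfies (3.2) except with probability $C\epsilon_n$. On that event $\widehat q_M\le q$, and Lemma 4 excludes $\widehat q_M<q$ for large $n$. ∎

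### A.5 Proof of Theorem 2

Put $r=|\rho|$ and $s(a)=\sum_{l\ge0}(1-la)_+$. The function $s$ is continuous on $(0,1)$, and $R_n^2\sim s(\alpha)\log(1/r)\log n$. Both halves of the theorem rest on the same polynomial.

**Lemma 6** *Fix $a\in(0,1)$ and $\omega>0$, and let $N_a=\lceil1/a\rceil$. There are integers $H_0\ge\dots\ge H_{N_a-1}$ with the properties below. Here*
$$W(u)=\prod_{l<N_a}\prod_{i=1}^{H_l}(u-\rho^i),\qquad K=\sum_{l<N_a}H_l,\qquad\phi(h)=\sum_{l<N_a}\sum_{i=1}^{H_l}\min(i,h),$$
$$\mathcal C_h=\{\zeta:|\zeta-\rho^h|=r^h/K\}\quad(h\ge1),\qquad\mathcal O_j=\{u:|u|=(1+3/K)r^j\}\quad(j\ge0).$$

*(i) $K\log(1/r)\sim\omega\{s(a)\log(1/r)\log n\}^{1/2}$, and $r^{\phi(H_l)}=n^{-\omega^2(1-la)/2+o(1)}$ for $l<N_a$.*

*(ii) The function $\phi$ is nondecreasing, and $hK-N_ah^2\le\phi(h)\le hK$.*

*(iii) For large $n$, $|W|\le Cr^{\phi(j)}$ on $\mathcal O_j$, and $|W|\ge C^{-1}K^{-N_a}r^{\phi(h)}$ on $\mathcal C_h$. On the unit circle, $|W|\ge C^{-1}$.*

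*(iv) For large $n$, the discs bounded by the $\mathcal C_h$ are disjoint. Every $\mathcal O_j$ is at distance at least $r^h/K$ from the $h$th disc.*

*Proof.* For $0\le y\le1/2$ let $v(y)=\{\sum_{l<N_a}(1-la-2y)_+\}^{1/2}$. The function $1/v$ is integrable. Let $\Phi$ be the inverse of $y\mapsto\int_0^y1/v$, and define $t_l$ by $\Phi(t_l)=(1-la)/2$.

Then $\Phi'=v(\Phi)$ and $\Phi'(t_0)=0$. Away from the points $t_l$, we have $\Phi''(t)=-\#\{l:t_l>t\}$. Therefore
$$\Phi'(t)=\sum_l(t_l-t)_+,\qquad\Phi(t)=\sum_l\int_0^{t_l}\min(x,t)\,dx,\qquad\sum_lt_l=v(0)=s(a)^{1/2}.$$
Take $H_l=\lfloor\omega t_lT\rfloor$ with $T=\{\log n/\log(1/r)\}^{1/2}$. Then $K=\omega s(a)^{1/2}T+O(1)$ and $\phi(H_l)=\omega^2T^2\Phi(t_l)+O(T)$, which proves (i). Part (ii) follows from the definition of $\phi$.

For $u\in\mathcal O_j$,
$$|u-\rho^i|\le(1+3/K)\,r^{\min(i,j)}(1+r^{|i-j|}).$$
For $\zeta\in\mathcal C_h$ and $i\ne h$,
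$$|\zeta-\rho^i|\ge\Big\{1-\frac1{K(1-r)}\Big\}r^{\min(i,h)}(1-r^{|i-h|}).$$
On the unit circle, $|u-\rho^i|\ge1-r^i$. The polynomial $W$ has $K$ factors, and each $i$ occurs at most $N_a$ times. The products $\prod_{k\ge1}(1\pm r^k)$ converge to positive limits. This proves (iii).

For (iv), points of the $h$th disc have modulus between $(1-1/K)r^h$ and $(1+1/K)r^h$, and $K\to\infty$. ∎

*Proof of Theorem 2(a).* Work on the event of Lemma 2, where $\widehat q\le q$, and suppose that $\widehat q<q$. Then there are $e$ as in Lemma 3 and $D(u)=\sum_kd_ku^k$ with $\sum|d_k|\le2L^2$ that satisfy (A.1). We show that this is impossible for large $n$.

Apply Lemma 6 with $a=\alpha$ and $1-\epsilon<\omega<1$. Note that $2\le N_\alpha\le N$, that $H_0+2\bar q\le H$ for large $n$, and that $\delta_l=n^{-(1-l\alpha)/2+o(1)}$.

*Step 1: removing the error autocovariances.* Let $\pi(z)=\sum_i\pi_iz^i$ be the product of the two monic characteristic polynomials. Its degree is at most $2\bar q$, and $\sum_i\pi_ie(h+i)=0$ for $h\ge1$. Define
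$$\Psi(u)=\sum_i\pi_iD(\rho^iu)=\sum_k\pi(\rho^k)d_ku^k.$$
Then $|\Psi|\le C$ on the closed unit disc. By (A.1), $|\Psi^{(l)}(\rho^h)|\le C\delta_l$ for $l<N_\alpha$ and $1\le h\le H_0$.

*Step 2: a bound for $\Psi$.* The zero $\rho^h$ of $W$ has multiplicity $m_h=\#\{l:H_l\ge h\}$. Let $\Psi_h$ be the Taylor polynomial of $\Psi$ at $\rho^h$ of degree $m_h-1$. For $u\in\mathcal O_j$ with $j\ge1$, the residue theorem gives
$$\frac{\Psi(u)}{W(u)}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{\Psi(\zeta)\,d\zeta}{W(\zeta)(\zeta-u)}-\sum_{h=1}^{H_0}\frac1{2\pi\mathrm i}\oint_{\mathcal C_h}\frac{\Psi_h(\zeta)\,d\zeta}{W(\zeta)(\zeta-u)}.$$
The first term is bounded. If $l<m_h$, then $h\le H_l$, and so
$$\delta_lr^{-\phi(h)}\le\delta_lr^{-\phi(H_l)}=n^{-(1-\omega^2)(1-l\alpha)/2+o(1)}.$$
By Lemma 6(iii) and (iv), the sum over $h$ therefore tends to zero. Thus, for each fixed $j\ge1$, we have $|\Psi|\le C|W|\le C_jr^{jK}$ on $\mathcal O_j$. Cauchy's estimate gives
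$$|\pi(\rho^k)d_k|\,r^{kj}\le C_jr^{jK}\qquad\text{for all }k\ge0.\tag{A.3}$$

*Step 3: a bound for $D$.* Call $k\le K$ *resonant* if some root of $\pi(z)$ is at distance less than $(1-\bar\rho)r^k/2$ from $\rho^k$. These discs are disjoint, so the set $\mathcal R$ of resonant indices has at most $2\bar q$ elements. It does not contain $0$, because the roots have modulus at most $\bar\rho$.

For nonresonant $k\le K$ we have $|\pi(\rho^k)|\ge C^{-1}r^{2\bar qK}$. By (A.3),
$$|d_k|r^{kj}\le C_jr^{(j-2\bar q)K}.$$
The tail satisfies $\sum_{k>K}k|d_k|r^{kj}\le CKr^{jK}$.

The resonant coefficients are controlled by the first derivative. By (A.1), $|\sum_kkd_k\rho^{kj}|\le3\delta_1$. Since $\alpha<1$ and $K=O(\sqrt{\log n})$, both $\delta_0$ and $\delta_1$ are $o(r^{jK})$. Hence, for each fixed $j\ge1$,
$$\Big|\sum_{k\in\mathcal R}kd_k\rho^{kj}\Big|\le C_jK^2r^{(j-2\bar q)K}.$$
Fix $k\in\mathcal R$. Combine these inequalities at $j,j+1,\dots$ using the coefficients of $\prod_{k'\in\mathcal R\setminus\{k\}}(z-\rho^{k'})$. This eliminates every resonant term except the $k$th. As $k\ge1$ and $|\rho^k-\rho^{k'}|\ge(1-r)r^K$, we obtain $|d_k|r^{kj}\le C_jK^2r^{(j-4\bar q)K}$.

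Summing over all $k$ gives
$$|e(j)|\le|D(\rho^j)|+3\delta_0\le C_jK^2r^{(j-4\bar q)K}.$$

*Step 4: conclusion.* Lemma 3 now yields $\kappa^{j+\bar q}\le C_jK^2r^{(j-4\bar q)K}$ for $\kappa=e^{-(1-\epsilon)R_n}$. Take logarithms and use $K\log(1/r)\sim\omega R_n$. This gives
$$(1-\epsilon)(j+\bar q)\ge\omega(j-4\bar q)-o(1).$$
Since $\omega>1-\epsilon$, this fails for a large fixed $j$ and all large $n$. The constants are uniform over the models, so the proof is complete. ∎

*Proof of Theorem 2(b).* Write $\lambda=\lambda_n$. Choose $a<\alpha$ and $\omega>1$ such that $1/a$ is not an integer and $\omega s(a)^{1/2}<(1+\epsilon)s(\alpha)^{1/2}$. Apply Lemma 6 with these values. For large $n$ we have $p\ge n^a$ and $|\lambda|\le r^{(1+\epsilon')K}$, with some fixed $\epsilon'>0$. Fix an integer $M>2/a$.

*Step 1: a polynomial that imitates the errors.* Let $V(u)=u^M(1-u)^MW(u)$. For $u$ outside the discs of Lemma 6, put
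$$D(u)=V(u)\sum_{h=1}^{H_0}\frac{\lambda^h}{2\pi\mathrm i}\oint_{\mathcal C_h}\frac{d\zeta}{V(\zeta)(u-\zeta)}.$$
The $h$th summand is the principal part of $\lambda^h/V$ at $\rho^h$. Hence $D(u)=\sum_kd_ku^k$ is a real polynomial of degree less than $K+2M$. It vanishes to order $M$ at $1$, and
$$D^{(l)}(\rho^h)=1\{l=0\}\lambda^h,\qquad l<N_a,\quad1\le h\le H_l.\tag{A.4}$$

On $\mathcal C_h$ we have $|V|\ge C^{-1}K^{-N_a}r^{(M+K)h}$. By Lemma 6(iv), on every $\mathcal O_j$,
$$|D|\le CK^{N_a}\sum_{h\ge1}(|\lambda|r^{-M-K})^h\,|V|\le CK^{N_a}r^{\epsilon'K}\,r^{Mj+\phi(j)}.$$
The disc of radius $3r^j/K$ about $\rho^j$ lies within $\mathcal O_j$, and $r^{\epsilon'K}$ decays faster than any power of $K$. The maximum principle and Cauchy's estimates therefore give, for large $n$,
$$\sum_k|d_k|=o(1),\qquad|D^{(l)}(\rho^h)|\le r^{h+\phi(h)}\quad(0\le l<M,\ h\ge1).\tag{A.5}$$

*Step 2: the two laws.* Write $D=A_0-A_1$, where $A_0$ and $A_1$ have as coefficients the positive and negative parts of the $d_k$. Under $\Pr_i$, draw $\mu$ as in Lemma 5 with $A=A_i$. Take the errors i.i.d. $N(0,1)$ under $\Pr_0$, and Gaussian with autocovariance $\lambda^{|h|}$ under $\Pr_1$.

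In both cases $\mu$ has degree $O(\sqrt{\log n})$. By (A.5) and Lemma 5(ii), it satisfies Assumption 1 with probability tending to one.

*Step 3: the divergence.* Let $h=|t-s|$. The conditional covariance matrices $V_0$ and $V_1$ differ in entry $(t,s)$ by
$$D(v_{ts})-1\{h\ge1\}\lambda^h=\sum_{l<M}b_{l,h}\Delta_{ts}^l+\mathrm{Rem}_{ts},$$
where the right side is the Taylor expansion at $\rho^h$.

Put $H_l=0$ for $l\ge N_a$. By (A.4) and the zero of $D$ at $1$, we have $b_{l,h}=0$ for $0\le h\le H_l$. For $h>H_l$, (A.5) and the bound $|\lambda|^h\le r^{(K+1)h}\le r^{h+\phi(h)}$ give $|b_{l,h}|\le2r^{h+\phi(H_l)}$.

The remainder satisfies
$$|\mathrm{Rem}_{ts}|\le CK^M(1+|\Delta_{ts}|)^{K+2M}|\Delta_{ts}|^M.$$
Since $K=o(p^{1/2})$, Lemma 5(i) gives $E\,\mathrm{Rem}_{ts}^2\le CK^{2M}p^{-M}$ and $E\Delta_{ts}^{2l}\le Cp^{-l}$. Consequently
$$E\|V_0-V_1\|_F^2\le C\sum_{l<M}np^{-l}r^{2\phi(H_l)}+Cn^2K^{2M}p^{-M}.$$
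Each term tends to zero:

- For $l<N_a$, the summand is at most $n^{(1-\omega^2)(1-la)+o(1)}$, and $\omega>1$.
- For $l\ge N_a$, it is at most $n^{1-la}$, and $la>1$.
- The last term vanishes because $Ma>2$.

By Lemma 5(iii) and Pinsker's inequality, the total variation distance between $\Pr_0$ and $\Pr_1$ tends to zero. This remains so after conditioning both priors on Assumption 1, and the result follows. ∎

### A.6 Proof of Theorem 4

*Proof of (a).* If $\varphi$ is the density of $Y_t$, then $\psi_{tj}=(\partial_j\partial_{p+j}\varphi/\varphi)(Y_t)$. For polynomials, integration by parts gives
$$E\{f_1(X_t)f_2(X_{t+1})\psi_{tj}\}=E\{\partial_jf_1(X_t)\,\partial_jf_2(X_{t+1})\}.$$
Pass to Hermite series as in Lemma 2. Given the errors, $y_t(\Sigma^{-1}X_t)_j$ has mean $b_j=\partial_j\mu_1$, with $|b_j|\le L$. The product $y_ty_{t+1}\psi_{tj}$ has mean $b_j^2+\theta_j$, where
$$\theta_j=\sum_{k\ge2}E\{\partial_j\mu_k(X_t)\,\partial_j\mu_k(X_{t+1})\}.$$
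Diagonalize $\Sigma$ and $\Gamma$ simultaneously. Then (G1) shows that the $k$th term is at least $\rho_0^{k-1}\|\partial_j\mu_k\|_2^2$. Hence $\theta_j\ge\rho_0^m\nu_{j,m}^2$ for every $m$. For $j\notin\mathcal N$ we have $\theta_j=0$ and $b_j=\beta_j$. It therefore suffices to show that the largest error of the $2p$ medians is $O_p\{(J/n)^{1/2}\}$.

We have $\Omega\preceq(1-\bar\rho)^{-1}\operatorname{diag}(\Sigma^{-1},\Sigma^{-1})$, so $\|\psi_{tj}\|_4\le C$. Condition on errors with $\sum_t(1+\varepsilon_t^4)\le an$. For large fixed $a$, this event has probability arbitrarily close to one. At least $3J/4$ blocks then have $\sum(1+\varepsilon_t^4)\le4an/J$; call them *regular*.

Fix one of the $2p$ statistics. Lemma 1 applies to it, since its proof also covers $y_t(\Sigma^{-1}X_t)_j$. By Chebyshev's inequality, the average over a regular block deviates from its mean by more than $C(aJ/n)^{1/2}$ with probability at most $64^{-2}$. Call this event $E_i$ for block $i$.

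We now use the standard expander-walk argument. Define
$$M_if(x)=E\{1_{E_i}f(X_{\rm last})\mid X_{\rm first}=x\},$$
where the subscripts refer to the ends of block $i$. Then $\|M_i\|\le1$ and $\|M_i1\|_2\le1/64$. Splitting off constants gives $\|M_iP^d\|\le1/64+\bar\rho^{\,d}\le1/32$ for $d\ge g_0$, where $P$ is the transition operator.

By the Markov property, any given $J/4$ regular blocks all deviate with probability at most $32^{-J/4}$. If the median deviates, then at least $J/4$ regular blocks do. This has probability at most $2^J32^{-J/4}=2^{-J/4}$. Since $2p\,2^{-J/4}\to0$, the claim follows. ∎

*Proof of (b).* Let $z$ collect the first $p_1=\lfloor p/2\rfloor$ coordinates. Let $f_1,f_2$ be independent random polynomials as in Lemma 5, with covariance $(z^Tz'/p_1)^m$. Draw $j$ uniformly from $\{p_1+1,\dots,p\}$ and put
$$\mu(x)=2\nu\{f_1(z)\cos x_j+f_2(z)\sin x_j\}.$$
At each point, $\mu(x)$ is Gaussian with variance at most $(|z|^2/p_1)^m$. As in Lemma 5(ii), Assumption 1 holds with probability at least $0.99$ for large $p$.

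For each $m$-subset $S$ of the first $p_1$ coordinates, the Hermite coefficient of $x_j\prod_{i\in S}z_i$ in $\mu$ is $2\nu e^{-1/2}\xi_S$. Here the $\xi_S$ are independent $N(0,m!/p_1^m)$ variables. Since $\sum_S\xi_S^2\to1$ in probability and $4/e>1$, we have $\nu_{j,m}\ge\nu$ with probability tending to one. On that event, a successful selector identifies $j$ as its only element above $p_1$.

Given $j$ and the covariates, the responses are centered Gaussian with covariance entries
$$1\{t=s\}+4\nu^2(z_t^Tz_s/p_1)^m\cos(X_{tj}-X_{sj}).$$
The diagonal does not depend on $j$. Compare with the law that has this diagonal and zero entries elsewhere. By Lemma 5, the divergence is at most
$$C\nu^4\sum_{t\ne s}(\rho^{2m|t-s|}+p^{-m})\le C\nu^4(n\rho^{2m}+n^2p^{-m})=o(\log p).$$
By Fano's inequality, any rule recovers $j$ with probability at most $\{o(\log p)+\log2\}/\log(p-p_1)$, which tends to zero. The prior eventually gives mass at least $0.98$ to functions that satisfy Assumption 1 and have $\nu_{j,m}\ge\nu$. The stated infimum therefore tends to zero. ∎
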